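# SUPERSMOOTH DIRECTIONS AND THE EFFECT OF DIMENSION IN MULTIVARIATE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X+\varepsilon$ in $R^p$, $p\ge2$, where the law of $\varepsilon$ is known and $X$ has a Hölder density $f$ of order $k$ with unrestricted tails. Tang (1994) bounded the minimax squared error for $f(0)$ below by a multiple of $(\log n)^{-2k/\beta}$, in every dimension, when $\varepsilon$ is supersmooth of order $\beta$ on an open cone of directions and meets a mild tail condition. We determine how far the cone can be reduced. Among errors with finite mean, supersmoothness on a closed symmetric set of directions is compatible with a polynomial rate exactly when the set is polynomially porous. Such sets can have nearly full measure. Among errors that are supersmooth on a set of positive measure and have $E\exp(c\|\varepsilon\|^\kappa)<\infty$ for some $c>0$, where $0<\kappa<1$, the smallest possible risk is, up to a power of $\log\log n$,
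$$(\log n)^{-2k\xi},\qquad \xi=\max\Big\{\frac1\beta,\ \frac{p}{2k+p}\cdot\frac{1-\kappa}{\kappa}\Big\}.$$
For these errors the dimension-free bound always holds if and only if $\kappa\ge\beta p/(\beta p+2k+p)$.

## 1 Introduction

Consider independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent vectors in $R^p$ and $\varepsilon$ has a known characteristic function $\phi$. The density $f$ of $X$ lies in the class $\mathcal F$ of densities with
$$|\partial_i^mf(y)-\partial_i^mf(x)|\le B\|y-x\|^\alpha,\qquad x,y\in R^p,\quad 1\le i\le p.$$
Here $m\ge0$ is an integer, $0<\alpha\le1$ and $B>0$. We put $k=m+\alpha$ and study
$$R_n=\inf_{\hat f_n}\sup_{f\in\mathcal F}E_f(\hat f_n-f(0))^2 .$$

For $p=1$, exponential decay of $\phi$ leads to logarithmic rates [Carroll and Hall (1988), Fan (1991)]. Tang (1994, Theorem 6) carried this to $R^p$. Under a tail condition, decay of order $\beta$ along the lines through a fixed cube gives $R_n\ge c(\log n)^{-2k/\beta}$, whatever $p$ may be. The remark after Definition 1 of that paper allows the cube to be exchanged for any volume of positive Lebesgue measure. This is harmless for a body with interior points. We ask what happens for general sets.

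The later multivariate bounds of Comte and Lacour (2013) and Dedecker and Michel (2013) concern errors with independent coordinates, possibly after a linear map, and do not address this question. Two other lines of work are related. Meister (2008) and Belomestny and Goldenshluger (2021) study univariate errors for which $\phi$ has zeros, and show that the tails of $f$ then matter. Cuesta-Albertos, Fraiman and Ransford (2007) show that, under Carleman's moment condition, projections in a set of directions of positive measure determine a law. Our question is a quantitative relative of theirs.

Section 2 defines supersmooth directions and polynomial porosity. Section 3 constructs errors that are supersmooth in most directions, together with estimators that draw their high frequencies from the remaining directions (Theorems 1 and 2). Section 4 gives lower bounds (Theorems 3 and 4) and derives the results stated in the abstract (Corollaries 1 and 2). In particular, under Tang's tail condition an error can be supersmooth in almost every direction and still permit a polynomial rate. For stretched exponential tails the best rate is logarithmic, but its exponent can depend on the dimension.

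## 2 Definitions and examples

Throughout, $p\ge2$, $\beta>0$ and
$$\tau=\frac{p}{2k+p}.$$
The unit sphere is $S$, with normalized surface measure $\sigma$. A cap of radius $r$ is a set $\{u\in S:\|u-a\|<r\}$ with $a\in S$. We write $\hat g(t)=\int e^{it'x}g(x)\,dx$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the scales $T,W,J,h$ used below. A rate is *polynomial* if $R_n=O(n^{-c})$ for some $c>0$.

**Definition 1** *The error is supersmooth of order $\beta$ on $A\subset S$ if, for some $\gamma>0$,*
$$|\phi(sa)|\le\gamma\exp(-|s|^\beta/\gamma)\qquad\text{for all } a\in A,\ s\in R. \tag{1}$$
*A direction $a$ is supersmooth of order $\beta$ if this holds with $A=\{a\}$.*

REMARK. The directions satisfying (1) with a given $\gamma$ form a closed symmetric set $A_\gamma$, which increases with $\gamma$. So if the supersmooth directions have positive measure, then so does some $A_\gamma$.

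**Definition 2** *A closed set $A=-A\subset S$ is polynomially porous if there is a $\lambda\ge1$ such that every cap of radius $r\le1/2$ contains a cap of radius $r^\lambda$ disjoint from $A$.*

The errors we construct have tails governed by $w(x)=\exp(-M(\|x\|))$, where either

- (E) $M(r)=r^\kappa$ with $0<\kappa<1$, or
- (P) $M(r)=\nu\log(1+r)$ with $\nu>p$.

The first lemma is the classical construction of Ingham (1934), with the dependence on the width recorded.

**Lemma 1** *For $0<h\le1$ there is an even probability density $\rho_h$, supported in $\{\|t\|\le h/2\}$, such that $|\hat\rho_h|\le\Theta(h)w$. Here*
$$\Theta(h)=\exp(Ch^{-\kappa/(1-\kappa)})\ \text{ in case (E)},\qquad \Theta(h)=Ch^{-\nu}\ \text{ in case (P)}.$$

PROOF. Put $r_l=M^{-1}(l)$ and let $K\ge1$ be an integer. Take $p$ independent coordinates, each distributed as $e\sqrt p\sum_{l>K}U_l/r_l$, where the $U_l$ are independent and uniform on $[-1,1]$. This vector has norm at most $ep\sum_{l>K}1/r_l$, which is $O(K^{1-1/\kappa})$ in case (E) and $O(e^{-K/\nu})$ in case (P). Choose the least $K$ that makes this bound at most $h/2$.

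The characteristic function at $x$ is a product of factors $\sin(y)/y$ with $y=e\sqrt p\,x_i/r_l$. For the largest coordinate $|x_i|$, each $l$ with $K<l\le M(\|x\|)$ gives a factor of modulus at most $1/e$. The product is therefore at most $e^{K+1}w(x)$ in modulus. □

**Lemma 2** *Let $\phi_*(t)=\exp\{-(1+\|t\|^2)^{\beta/2}\}$. There is an even density $g_0$ with $cw\le g_0\le Cw$ such that, for some $c_0>0$, $\hat g_0\ge c_0\phi_*$ everywhere, with equality outside a ball.*

PROOF. The function $w$ is a mixture of the functions $e^{-u\|x\|}$, $u>0$, so $\hat w\ge0$. Hence $g_1=w*(\hat\rho_1)^2$ has a nonnegative Fourier transform with compact support. Since $M$ is subadditive and $(\hat\rho_1)^2\le Cw^2$, we have $cw\le g_1\le Cw$.

The function $\phi_*$ extends analytically to $\|\mathrm{Im}\,t\|\le1/2$, where it is $O(\exp(-c\|\mathrm{Re}\,t\|^\beta))$. Shifting the contour shows that its inverse transform $g_2$ satisfies $|g_2(x)|\le Ce^{-\|x\|/2}\le C'w(x)$. Take $g_0$ proportional to $g_1+cg_2$ with $c$ small. □

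EXAMPLE 1. For each $j\ge j_0$, take a maximal $2^{-j}$-separated subset of $S$. Remove the caps of radius $4^{-j}$ about its points and their antipodes. What remains is polynomially porous and has measure at least $1-C2^{-j_0}$.

EXAMPLE 2. Fix $a\in S$, and for each $j$ take a finite $2^{-j^2}$-net of the cap of radius $2^{-j}$ about $a$. These nets, together with $a$ and all antipodes, form a countable closed set that is not polynomially porous.

## 3 Kernel estimation from the remaining directions

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Let $K_T$ be the kernel with transform $\chi(\|t\|/T)$. Then
$$\|K_T*f-f\|_\infty\le CT^{-k},\qquad f\in\mathcal F. \tag{2}$$
Indeed, let $L_T$ be a product of univariate Schwartz kernels at scale $1/T$ whose transforms equal 1 near the origin and have small support. Taylor's formula, applied to one coordinate at a time, gives (2) for $L_T$. Since $K_T*L_T=L_T$, it follows for $K_T$.

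We shall replace $\chi(\|t\|/T)$ by a multiplier $\Xi$ that vanishes at most high frequencies. If $\phi>0$, define
$$\hat f_n=\mathrm{Re}\,\frac1{(2\pi)^p}\int\frac{\Xi(t)}{\phi(t)}\,\frac1n\sum_{j=1}^ne^{it'Y_j}\,dt .$$
Suppose that
$$\sup_x\Big|\int\{\Xi(t)-\chi(\|t\|/T)\}e^{it'x}\,dt\Big|\le CT^{-k}. \tag{3}$$
Because $\int f=1$, (2) and (3) bound the bias by $CT^{-k}$. Therefore
$$R_n\le CT^{-2k}+\frac Cn\Big(\int\frac{|\Xi|}{\phi}\Big)^2. \tag{4}$$

The next lemma changes a given error slightly, so that $\phi$ becomes large where the multipliers need it.

**Lemma 3** *Let $g_0\ge cw$ be an even density with $\phi_0=\hat g_0>0$. For each integer $J\ge J_0\ge1$, with $T=2^J$, suppose we are given*

*(a) a symmetric measurable set $D_J\subset\{1/2\le\|t\|\le T\}$ and a number $0<h_J\le1/8$;*

*(b) a function $\Xi_J$ that vanishes outside $D_J\cup\{\|t\|\le1\}$, satisfies (3), and has $\int|\Xi_J|\le CT^{p+1}$.*

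*Then for every $\delta\in(0,1)$ there is an error density $g$ with $|g/g_0-1|\le\delta$ and $\phi=\phi_0+\sum_{J\ge J_0}\phi_J$, where $\phi_J\ge0$ is supported within distance $h_J$ of $D_J$. For this error and all $n$ and $J\ge J_0$,*
$$R_n\le C\{T^{-2k}+n^{-1}T^{4p+4}\Theta(h_J)^2\}. \tag{5}$$

PROOF. Let $D_J^+$ be the closed $(h_J/2)$-neighbourhood of $D_J$, and put
$$\phi_J=c_J\,1_{D_J^+}*\rho_{h_J},\qquad c_J=\frac{c_*}{T^{p+1}\Theta(h_J)} .$$
Then $\phi_J$ is even and nonnegative, has the stated support, and equals $c_J$ on $D_J$. By Lemma 1, its inverse transform $g_J$ satisfies
$$|g_J|\le Cc_JT^p\Theta(h_J)w=Cc_*2^{-J}w .$$
Also $\int g_J=\phi_J(0)=0$. For small $c_*$, the function $g=g_0+\sum_Jg_J$ is thus a density with $|g/g_0-1|\le\delta$.

Finally, $\phi\ge c_J$ on $D_J$ and $\phi\ge\phi_0\ge c$ on the unit ball. So (4) gives (5). □

**Theorem 1** *Let $A$ be polynomially porous. Let $g_0$ be an even density with $\phi_0=\hat g_0>0$ and $g_0(x)\ge c(1+\|x\|)^{-\nu}$ for some $\nu>p$. For every $\delta\in(0,1)$ there is an error density $g$ with $|g/g_0-1|\le\delta$ and $\phi\ge\phi_0$ such that*

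*(a) for every $a\in A$, the projection $a'\varepsilon$ has the same law under $g$ as under $g_0$;*

*(b) the rate is polynomial.*

PROOF. The multiplier is a quadrature rule for the inverse Radon transform [see Natterer (1986)], with its nodes placed in the pores of $A$.

Put $r=T^{-4(p+k+1)}$, and let $S_i$ be the Voronoi cells of a maximal $r$-separated subset of $S$. Each cell has diameter at most $2r$ and contains a cap of radius $r/2$. It therefore contains a cap of radius $r_1=(r/2)^\lambda$ disjoint from $A$. Let $B_i$ be the concentric cap of radius $r_1/2$, and define
$$\mu=\sum_i\frac{\sigma(S_i)}{\sigma(B_i)}1_{B_i},\qquad \Xi_J(t)=\chi(\|t\|)+\{\chi(\|t\|/T)-\chi(\|t\|)\}\,\mu(t/\|t\|).$$
Since $\int\mu\,d\sigma=1$, we have $\int|\Xi_J|\le CT^p$.

In polar coordinates, the integral in (3) is a constant times
$$\int_S(\mu(u)-1)F(u'x)\,d\sigma(u),\qquad F(y)=\int_0^\infty\{\chi(s/T)-\chi(s)\}s^{p-1}e^{isy}\,ds. \tag{6}$$
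We have $|F'|\le CT^{p+1}$, and two integrations by parts give $|F(y)|\le CT^p(1+y^2)^{-1}$.

If $\|x\|\le r^{-1/2}$, then $F(u'x)$ varies by at most $CT^{p+1}r^{1/2}$ on each cell, and $\mu-1$ has integral zero on each cell. If $\|x\|>r^{-1/2}$, the cells that meet $\{u:|u'x|\le r^{-1/4}\}$ have total measure at most $Cr^{1/4}$. On the other cells $|F(u'x)|\le CT^pr^{1/2}$. In both cases the first integral in (6) has modulus at most $CT^{p+1}r^{1/4}=CT^{-k}$. This proves (3).

Now apply Lemma 3 in case (P), with
$$D_J=\{\pm su:1/2\le s\le T,\ u\in\textstyle\bigcup_iB_i\},\qquad h_J=r_1/10 .$$
Moving a point of $D_J$ by at most $h_J$ changes its direction by at most $4h_J<r_1/2$. Hence every $\phi_J$ vanishes on the lines with directions in $A$, which gives (a). Since $\Theta(h_J)$ is bounded by a power of $T$, taking $T$ to be a small power of $n$ in (5) gives (b). □

To obtain the best exponent we arrange the pores along curved surfaces.

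**Theorem 2** *Let $g_0\ge cw$ be an even density with $\phi_0=\hat g_0>0$. For every $\delta\in(0,1)$ there is an error density $g$ with $|g/g_0-1|\le\delta$ and $\phi\ge\phi_0$ such that*

*(a) $a'\varepsilon$ has the same law under $g$ as under $g_0$, for all $a$ in a set of measure at least $1-\delta$;*

*(b) for almost every $a$, $\phi(sa)=\phi_0(sa)$ for all sufficiently large $|s|$;*

*(c) for large $n$,*
$$R_n\le C\Big\{\frac{(\log\log n)^6}{(\log n)^{(1-\kappa)/\kappa}}\Big\}^{2k\tau}\ \text{ in case (E)},\qquad R_n\le Cn^{-2k\tau/(2\nu+4p+5)}\ \text{ in case (P)}.$$

PROOF. For $v\in S$ consider $\psi(t)=v't/\|t\|$. Given $u\in S$, write $v=yu+\sqrt{1-y^2}\,z$, where $y=v'u$ and $z$ is a unit vector orthogonal to $u$. The Hessian of $\psi$ at $u$ is
$$-y(I-uu')-\sqrt{1-y^2}\,(uz'+zu'),$$
whose determinant has modulus $(1-y^2)|y|^{p-2}$. By homogeneity, the Hessian is nonsingular wherever $0<\psi<1$.

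Choose finitely many $v_i\in S$ and a smooth partition of unity $\{\chi_i\}$ on $S$, with $\chi_i$ supported in $\{u:1/4<v_i'u<3/4\}$. Put
$$\psi_i(t)=v_i't/\|t\|,\qquad \zeta_i(t)=\{\chi(\|t\|)-\chi(2\|t\|)\}\,\chi_i(t/\|t\|).$$
A smooth compactly supported measure on a hypersurface of $R^{p+1}$ with nonvanishing Gaussian curvature has a Fourier transform that decays with exponent $p/2$ [Stein (1993), Chapter VIII, Section 3]. Applied to the graph of $\psi_i$, this gives
$$\sup_x\Big|\int\zeta_i(t)e^{i\Lambda\psi_i(t)+it'x}\,dt\Big|\le C|\Lambda|^{-p/2},\qquad|\Lambda|\ge1. \tag{7}$$

For $J\ge2$ and $T=2^J$, set
$$\eta=J^{-3},\qquad W=J^3T^{1/\tau},\qquad h_J=\frac{\eta}{8W}.$$
Let $\Pi$ be the function of period 1 that equals $\eta^{-1}(1-|y|/\eta)_+$ on $[-1/2,1/2]$. Its Fourier coefficients $\Pi_l$ are nonnegative, with $\Pi_0=1$ and $\sum_l\Pi_l=\Pi(0)=1/\eta$. Define
$$\Xi_J(t)=\chi(\|t\|)+\sum_{j=1}^J\sum_i\zeta_i(2^{-j}t)\,\Pi(2^jW\psi_i(t)).$$
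Then $\int|\Xi_J|\le CJ^3T^p\le CT^{p+1}$.

Expand $\Pi$ in its Fourier series. The terms with $l=0$, together with $\chi(\|t\|)$, add up to $\chi(\|t\|/T)$. Apply (7) to the other terms after the substitution $t\mapsto2^jt$. The left side of (3) is then at most
$$C\sum_{j=1}^J2^{jp}\sum_{l\ne0}\Pi_l\,(|l|2^jW)^{-p/2}\le\frac C\eta\Big(\frac TW\Big)^{p/2}=CJ^{3-3p/2}T^{-k}\le CT^{-k}.$$

We may therefore apply Lemma 3 with
$$D_J=\bigcup_{j=1}^J\bigcup_i\{t:2^{j-2}\le\|t\|\le2^j,\ |\psi_i(t)|\le3/4,\ \mathrm{dist}(2^jW\psi_i(t),\mathbb Z)\le\eta\}.$$
Since $\|\nabla\psi_i(t)\|\le1/\|t\|$, moving a point of the $(j,i)$th set by at most $h_J$ changes $\psi_i$ by at most $\eta/(2^jW)\le1/8$. So $\phi_J$ vanishes on every line whose direction is outside
$$\Omega_J=\bigcup_{j=1}^J\bigcup_i\{u:|v_i'u|\le7/8,\ \mathrm{dist}(2^jWv_i'u,\mathbb Z)\le2\eta\}.$$
Under $\sigma$, the variable $v_i'u$ has a bounded density on $[-7/8,7/8]$. Hence $\sigma(\Omega_J)\le CJ\eta=CJ^{-2}$. Taking $J_0$ large gives (a). By the Borel–Cantelli lemma, almost every direction lies in only finitely many $\Omega_J$. Each $\phi_J$ has compact support, so (b) follows.

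In case (E), take the largest $J$ with $\Theta(h_J)^2\le\sqrt n$. Then $J^6T^{1/\tau}$ is of order $(\log n)^{(1-\kappa)/\kappa}$ and $J$ is of order $\log\log n$, so (5) gives (c).

In case (P), $\Theta(h_J)^2\le CT^{1+2\nu/\tau}$. Also $2k+4p+5\le(4p+5)/\tau$. Thus (5) gives
$$R_n\le CT^{-2k}\{1+n^{-1}T^{(2\nu+4p+5)/\tau}\},$$
and we take $T$ of order $n^{\tau/(2\nu+4p+5)}$. □

REMARK. Let $g_0$ come from Lemma 2, with $\nu\ge p+1$ in case (P). The resulting error satisfies the lower inequality of Tang's Class A in every direction, and the upper inequality on a set of measure at least $1-\delta$. It also satisfies
$$P\{\|\varepsilon-x\|\le\|x\|^{\alpha_0}\}=O(\|x\|^{p\alpha_0-p-1}),$$
which for $0<\alpha_0<1/p$ is the tail condition (9) of Tang (1994). The cone is thus the only hypothesis of Tang's Theorem 6 that has been weakened.

## 4 Lower bounds on the optimal convergence rate

We use the two-point method [Tsybakov (2009), Chapter 2]. If $f_+,f_-\in\mathcal F$ and the corresponding laws of $Y$ have squared Hellinger distance at most $C/n$, then $R_n\ge c(f_+(0)-f_-(0))^2$ for large $n$.

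**Theorem 3** *Suppose that the directions that are supersmooth of order $\beta$ have positive measure.*

*(a) If $E\exp(c\|\varepsilon\|^\kappa)<\infty$ for some $c>0$ and $0<\kappa\le1$, then for large $n$*
$$R_n\ge c'(\log n)^{-2k\xi},\qquad \xi=\max\Big\{\frac1\beta,\ \tau\,\frac{1-\kappa}{\kappa}\Big\}.$$

*(b) If $E\|\varepsilon\|^q<\infty$ for an integer $q\ge1$, then for large $n$*
$$R_n\ge c'\,n^{-2k\tau(q+p+1)/(q(2q-1))}.$$

The proof rests on two lemmas. The first builds a perturbation from many small cubes on which $\phi$ is small. Using many cubes at once reduces the probability mass that the perturbation needs, and this is where the dimension enters.

**Lemma 4** *Let $E\|\varepsilon\|^q<\infty$ with $q\ge1$, and let $T,W\ge1$. Let $Q_1,\dots,Q_N$ be closed coordinate cubes of side $1/W$, with disjoint interiors, contained in $\{0<\|t\|\le3T\}$. Suppose that $|\phi|\le\omega$ on these cubes, where*
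$$W\omega^2\le n^{-1-(p+1)/q}. \tag{8}$$
*Then $R_n\ge c\min(T^{-2k},NW^{-2p})$ for $n\ge n_0$. The constants $c$ and $n_0$ do not depend on $T$, $W$, $N$ or the cubes.*

PROOF. Fix a real even Schwartz function $b$ with $b(0)=1$ and $\hat b$ supported in $[-1/4,1/4]^p$. Let $t_j$ be the centre of $Q_j$, and put
$$Z(x)=\frac1N\sum_{j=1}^Ne^{it_j'x},\qquad H(x)=b(x/W)^2\,\mathrm{Re}\,Z(x).$$
Then $H(0)=1$ and $|H|\le C$. The transform $\hat H$ is supported in $\bigcup_j\pm Q_j$, so $\int H=0$.

The functions $b(x/W)e^{it_j'x}$ have disjoint spectra. Hence $\|b(\cdot/W)Z\|_2^2=CW^p/N$. From this and the Cauchy–Schwarz inequality,
$$\|H\|_2^2\le CW^p/N,\qquad\int(1+\|x\|/W)^q|H(x)|\,dx\le CW^pN^{-1/2}. \tag{9}$$

Next we construct a smooth majorant of $|H|$. Take a Schwartz function $V$ with $\hat V=1$ on $\{\|t\|\le3\}$, and $U(x)=C(1+\|x\|^2)^{-p}\ge|V(x)|$. Write $V_T=T^pV(T\cdot)$ and $U_T=T^pU(T\cdot)$. Since $H=H*V_T$, the function $G=|H|*U_T$ satisfies
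$$G\ge|H|,\qquad\int G\le CW^pN^{-1/2}.$$
For $j\le m+1$, the derivatives of order $j$ of $G$ and $H$ are bounded by $CT^j$. Both functions therefore satisfy the Hölder condition of $\mathcal F$ with constant $CT^k$.

Let $f_*$ be a multivariate Cauchy density, dilated so that its Hölder constant is at most $B/2$. Define
$$f_\pm=\Big(1-\theta\int G\Big)f_*+\theta(G\pm H),\qquad\theta=c_1\min(T^{-k},N^{1/2}W^{-p}).$$
For small $c_1$ we have $f_\pm\in\mathcal F$ and $f_\pm\ge f_*/2$. Moreover, $f_+(0)-f_-(0)=2\theta$.

Both densities of $Y$ are at least $c(1+\|x\|)^{-p-1}$. Their difference is $2\theta\Delta$, where $\Delta(x)=EH(x-\varepsilon)$. With $L=Wn^{1/q}$, the squared Hellinger distance is at most
$$C\theta^2L^{p+1}\|\Delta\|_2^2+2\theta L^{-q}\int\|x\|^q|\Delta(x)|\,dx, \tag{10}$$
where the two terms cover $\|x\|\le L$ and $\|x\|>L$ respectively.

Parseval's identity and (9) give $\|\Delta\|_2^2\le C\omega^2W^p/N$. The first term of (10) is thus at most $CWn^{(p+1)/q}\omega^2$, which is at most $C/n$ by (8). By (9) and the moment assumption, $\int\|x\|^q|\Delta|\le CW^{q+p}N^{-1/2}$. The second term is thus at most $C(W/L)^q=C/n$. □

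The second lemma supplies the cubes. It combines Taylor approximation with a Remez inequality, as in Kovrijkine's (2001) proof of the Logvinenko–Sereda theorem. We use the inequality of Brudnyi and Ganzburg (1973): if $Q\subset R^p$ is a convex body, $D\subset Q$ has positive measure, and $P$ is a real polynomial of degree at most $d$, then
$$\sup_Q|P|\le(4p|Q|/|D|)^d\sup_D|P|. \tag{11}$$
The same bound holds for complex $P$, by considering $\mathrm{Re}(e^{i\vartheta}P)$.

**Lemma 5** *Suppose that (1) holds on a closed set $A$ with $\sigma(A)>0$. There is a constant $C_0$ such that, for all $T\ge C_0$ and $W\ge1$, one can find $N\ge(TW)^p/C_0$ cubes placed as in Lemma 4 on which*
$$|\phi|\le C_0^d\Big\{\exp(-T^\beta/\gamma)+\frac{E\|\varepsilon\|^d}{d!\,W^d}\Big\}\qquad\text{for every integer } d\ge1. \tag{12}$$

PROOF. The set $D=\{sa:T\le s\le2T,\ a\in A\}$ has volume $cT^p$. Tile $R^p$ by cubes of side $1/W$. For large $T$, the cubes meeting $D$ lie in $\{T/2\le\|t\|\le3T\}$ and number at most $C(TW)^p$. If $c_2$ is small, those with $|Q\cap D|<c_2|Q|$ cover at most half of $D$. So at least $c(TW)^p$ cubes satisfy $|Q\cap D|\ge c_2|Q|$.

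Take such a cube and any $d$ with $E\|\varepsilon\|^d<\infty$. Let $P$ be the Taylor polynomial of $\phi$ of degree $d-1$ at the centre. On $Q$,
$$|\phi-P|\le r:=(\sqrt p/W)^d\,E\|\varepsilon\|^d/d!\,.$$
By (1), $|P|\le\gamma\exp(-T^\beta/\gamma)+r$ on $Q\cap D$. Now (11) gives (12). □

PROOF OF THEOREM 3. Lemma 5 applies by the remark after Definition 1. If $T\ge W^\tau$, its cubes satisfy
$$NW^{-2p}\ge c(T/W)^p\ge cT^{-2k}.$$
Lemma 4 then gives $R_n\ge cT^{-2k}$, provided that (8) holds.

For (a), the moment assumption gives $E\|\varepsilon\|^d\le(Cd)^{d/\kappa}$ for all $d$. Take
$$d=\lceil\log n\rceil,\qquad W=C_1d^{(1-\kappa)/\kappa},\qquad T=\max(C_1d^{1/\beta},W^\tau).$$
Since $d!\ge(d/e)^d$, the right side of (12) is at most
$$C_0^d\{\exp(-C_1^\beta d/\gamma)+(C/C_1)^d\}.$$
This is at most $n^{-p-2}$ when the constant $C_1$ is large enough. Thus (8) holds with $q=1$, and $T$ is of order $(\log n)^\xi$.

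For (b), take
$$d=q,\qquad W=C_1n^{(q+p+1)/(q(2q-1))},\qquad T=W^\tau .$$
For large $n$, (12) gives $\omega\le CW^{-q}$. So (8) holds when $C_1$ is large enough. □

We turn to the converse of Theorem 1.

**Theorem 4** *Let $A=-A$ be closed and not polynomially porous. If $E\|\varepsilon\|<\infty$ and $\varepsilon$ is supersmooth of order $\beta$ on $A$, then $R_n\ge n^{-o(1)}$ along a sequence of sample sizes tending to infinity.*

PROOF. For each integer $\lambda\ge2$ there is a cap, with centre $u$ and radius $r\le1/2$, in which every cap of radius $r^\lambda$ meets $A$. Every direction within $r/2$ of $u$ is then within $r^\lambda$ of $A$. Put
$$L=\lambda\log(1/r),\qquad T=2(\gamma L)^{1/\beta},\qquad W=4\sqrt p/r .$$
As $\lambda\to\infty$, we have $L\to\infty$, $\log T=o(L)$ and $\log W=o(L)$.

Let $Q$ be the cube of side $1/W$ centred at $Tu$. For large $\lambda$, its points have norms in $[T/2,2T]$ and directions within $r/2$ of $u$. Since $\phi$ is Lipschitz with constant $E\|\varepsilon\|$, on $Q$ we have
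$$|\phi|\le\gamma e^{-L}+2Tr^\lambda E\|\varepsilon\|\le CTe^{-L}.$$
For large $\lambda$, condition (8) therefore holds with $q=1$ and $n=\lfloor e^{L/(p+2)}\rfloor$. Lemma 4 with $N=1$ gives $R_n\ge c\min(T^{-2k},W^{-2p})=n^{-o(1)}$. □

The upper and lower bounds combine as follows.

**Corollary 1** *Let $A=-A\subset S$ be closed and let $q\ge1$. There is an error with $E\|\varepsilon\|^q<\infty$ that is supersmooth of order $\beta$ on $A$ and has a polynomial rate if and only if $A$ is polynomially porous.*

PROOF. Necessity is Theorem 4. For sufficiency, apply Theorem 1 to the density of Lemma 2 with $\nu=p+q+1$. □

By Examples 1 and 2, a set of measure close to one may permit a polynomial rate, while a countable set may exclude it.

**Corollary 2** *Let $0<\kappa<1$. There is an error with $E\exp(\|\varepsilon\|^\kappa/2)<\infty$, supersmooth of order $\beta$ in almost every direction, for which*
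$$c(\log n)^{-2k\xi}\le R_n\le C(\log n)^{-2k\xi}(\log\log n)^{12k\tau}$$
*for large $n$. Consequently, a bound $R_n\ge c(\log n)^{-2k/\beta}$ holds for every error satisfying the hypotheses of Theorem 3(a) with this $\kappa$ if and only if*
$$\kappa\ge\frac{\beta p}{\beta p+2k+p}.$$

PROOF. Apply Theorem 2 in case (E) to the density of Lemma 2. Theorem 3(a) gives the lower bound, and Theorem 2(c) gives the upper bound when $\xi>1/\beta$.

For the other case, note that $\phi\ge c_0\phi_*$. Use (4) with $\Xi(t)=\chi(\|t\|/T)$ and $(1+T^2)^{\beta/2}=\frac14\log n$ to get $R_n\le C(\log n)^{-2k/\beta}$. Finally, $\xi=1/\beta$ exactly when $\kappa\ge\beta\tau/(1+\beta\tau)$, which is the stated condition. □

REMARK. "Almost every" cannot be replaced by "every" in these examples. If every direction is supersmooth, Baire's theorem shows that some $A_\gamma$ contains a cap. For an error with finite mean, Lemma 4 with one unit cube and $T=C(\log n)^{1/\beta}$ then gives Tang's bound.

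REMARK. Consider errors with $q$ finite moments whose supersmooth directions have positive measure. Theorem 2 with $\nu=p+q+1$ and Theorem 3(b) place the best polynomial exponent between
$$\frac{2k\tau}{2q+6p+7}\qquad\text{and}\qquad\frac{2k\tau(q+p+1)}{q(2q-1)}.$$
Both are asymptotic to $k\tau/q$ as $q\to\infty$. In particular, no such error with all moments finite has a polynomial rate. We have not determined the exact exponent for fixed $q$, or the exact power of $\log\log n$ in Corollary 2. The lower bounds also use the absence of a tail restriction in $\mathcal F$, and are not asserted for compactly supported $f$.

EXAMPLE 3. The multivariate Cauchy law has $\phi_0(t)=e^{-\|t\|}$ and belongs to Tang's Class A, with minimax risk of order $(\log n)^{-2k}$. Apply Theorem 2 to it with $\nu=p+1$ and $\delta=0.01$. We obtain an error whose density is everywhere within one percent of the Cauchy density, and whose projections are exactly standard Cauchy in at least 99 percent of all directions. For this error,
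$$R_n=O\big(n^{-2kp/((2k+p)(6p+7))}\big).$$
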